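# Robust Discriminants Are Almost Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal adversarially robust classifier for two Gaussian classes is known when the classes share a covariance matrix, and in dimension one. We treat arbitrary means and covariances, in any dimension and for attacks bounded in any norm. For Euclidean attacks, we give an explicit attack and an explicit quadratic classifier. Both are asymptotically optimal when the covariances are well conditioned and differ only slightly along each single direction, however large their total difference. For a general norm, we show that the factor in attack radius lost by quadratic classifiers is, in the worst case, of the order of the norm's type-2 constant. This is $1$ for $\ell_2$, $\sqrt{\log d}$ for $\ell_\infty$ and $\sqrt d$ for $\ell_1$. Finally, projecting the input onto a convex set before evaluating the quadratic reduces the loss to $O(\log d)$ for every norm.

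## 1 Introduction

A pair of Gaussian classes is the standard model in which the limits of adversarial robustness can be computed. When the classes share a covariance matrix, the answer is simple. The best attack translates each class toward the other, and the best classifier is linear (Bhagoji et al., 2019).

Much less is known when the covariances differ. Without an adversary, the optimal rule is quadratic discriminant analysis. That rule can be very fragile, since it may rely on directions of tiny variance (Richardson and Weiss, 2021). The optimal robust rule is known on the real line (Pydi and Jog, 2020), through couplings that use the order of the line. In higher dimension, a translation cannot hide a difference in covariance, and to our knowledge neither the optimal error nor the form of an optimal classifier has been determined. We therefore ask:

> *Is the optimal classifier for two Gaussians still quadratic in the presence of an adversary, and what is its error?*

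**Our contributions.** We answer this question with one family of affine attacks, each paired with a quadratic classifier. For Euclidean attacks, the pair gives a formula for the optimal robust error over all classifiers. The formula is exact for equal covariances, and its accuracy depends only on the largest discrepancy along a single direction.

For arbitrary covariances and an arbitrary norm, we determine how much attack radius quadratic classifiers give up, to within a factor depending only on the tolerated excess error. The loss can be polynomial in the dimension. We then show that one convex projection always makes it at most logarithmic.

## 2 On the Shape of Robust Classifiers

**The model.** The label $y\in\{+,-\}$ has probabilities $\pi_+,\pi_->0$. Given $y$, the input $x\in\mathbb R^d$ has law $P_y=N(\mu_y,\Sigma_y)$, with $\Sigma_y\succ0$. For a norm $\|\cdot\|$ and a radius $r>0$, the robust error of a Borel classifier $f$ is
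$$R_r(f)=\Pr\big[f(x+v)\ne y\text{ for some }\|v\|\le r\big].$$
Let $R^*_r$ be its infimum over all $f$. A classifier is *quadratic* if it predicts $+$ exactly where some polynomial of degree at most two is nonnegative. Let $R_r^{\rm quad}$ be the infimum over these classifiers.

We write $|\cdot|$ for the Euclidean norm, $|v|_\Lambda^2=v^\top\Lambda v$, and $\|\cdot\|_*$ for the dual of the attack norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. For $\delta\in(0,1)$, put $\tau=\sqrt{2\log(1/\delta)}$.

**Moving one class toward the other.** Let $W_2$ be the quadratic Wasserstein distance. For $\rho>0$, define
$$Q_\rho=\arg\min\big\{\mathrm{KL}(Q\,\|\,P_-):\ Q\text{ Gaussian},\ W_2(Q,P_+)\le\rho\big\},\qquad \beta(\rho)=\int\min(\pi_+Q_\rho,\ \pi_-P_-).$$
Here and below we identify a distribution with its density. Thus $\beta(\rho)$ is an ordinary Bayes error between two Gaussians. The minimizer is unique, and it has a closed form up to one scalar multiplier (Appendices A and B).

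**From the attack to a classifier.** Let $q=\log(Q_\rho/P_-)$, a quadratic. The optimality condition says that the transport from $Q_\rho$ to $P_+$ moves each point along $\nabla q$. Consequently, the reverse move lowers $q$ at least as much as any shorter move does. If the move has length at most $2r$, an adversary can make the two classes meet at its midpoint. If it has length at least $2r$, no adversary can do better against a quadratic rule built from $q$. The problem is therefore solved whenever the length is concentrated.

### 2.1 Quadratic classifiers are optimal when the differences are spread out

Define
$$\omega=\max_{u\neq0}\left|\sqrt{\frac{u^\top\Sigma_-u}{u^\top\Sigma_+u}}-1\right|,\qquad \eta=\omega\sqrt{\lambda_{\max}(\Sigma_+)},\qquad \varepsilon=\frac{\eta}{\sqrt{\lambda_{\min}(\Sigma_+)}}.$$
So $\omega$ is the largest relative difference in standard deviation along one direction. We prove the following theorem in Appendix B.

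**Theorem 2.1 (Euclidean attacks).** *Let the attack norm be Euclidean.*

*(a) For $\delta\in(0,1)$ and $s=(1+\tau)\eta$,*
$$\beta(2r-s)-\delta\ \le\ R_r^*\ \le\ R_r^{\rm quad}\ \le\ \beta(2r+s)+\delta,$$
*where the first inequality is asserted for $2r>s$.*

*(b) If $0<\varepsilon\le1/2$, then for every $r>0$, both $R^*_r$ and $R^{\rm quad}_r$ are within $C\sqrt\varepsilon\log(1/\varepsilon)$ of $\beta(2r)$.*

For equal covariances, $\eta=0$ and part (a) is an identity. In general, it determines the error curve up to a factor $1+o(1)$ in the radius whenever $r\gg\eta$.

Part (b) needs no slack in the radius. It is uniform in the dimension, means and priors, and the covariances need not commute. For example, suppose the means are equal, $\Sigma_+$ is well conditioned, and the variances differ by a relative amount of order $d^{-1/2}$ along each of $d$ orthogonal directions. Each direction is then nearly useless alone, while together they carry a constant amount of information. The theorem gives the optimal robust error at every radius to within $O(d^{-1/4}\log d)$.

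### 2.2 The price of being quadratic depends on the norm

We now allow any norm, and seek guarantees that do not depend on the covariances. The *Gaussian type-2 constant* $T$ of the norm is the least number such that
$$\mathbb E\Big\|\sum_i g_ix_i\Big\|^2\le T^2\sum_i\|x_i\|^2$$
for all finite sequences of vectors $x_i$, where the $g_i$ are independent standard normals. For $\ell_p$ it is well known that $T\asymp d^{1/p-1/2}$ when $p\le2$, and $T\asymp\sqrt{\min(p,\log 2d)}$ when $p\ge2$. Appendix C proves the following.

**Theorem 2.2 (The price of quadratic classifiers).** *Fix any norm on $\mathbb R^d$.*

*(a) For every pair of Gaussian classes, every $r>0$ and every $\delta\in(0,1/2]$,*
$$R^{\rm quad}_r\le R^*_{Lr}+\delta,\qquad L=C\,T\,\delta^{-1}\sqrt{\log(1/\delta)}.$$

*(b) There are two centered, equally likely Gaussian classes and a radius $r$ for which*
$$R_r^{\rm quad}\ge R^*_{cTr}+10^{-3}.$$

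For a small fixed excess error, the worst-case loss in radius is thus $\Theta(T)$. In particular, it is independent of the dimension for Euclidean attacks. For $\ell_p$ with $p\ge2$, including $\ell_\infty$, the classifier in (a) is found by maximizing an explicit concave function of $d$ variables.

## 3 Benefits of a projection step

The lower bound in Theorem 2.2 has a simple cause. The expectation of a quadratic depends on only two moments, and an adversary can imitate those moments with inputs that look nothing like Gaussian samples. Under $\ell_1$ attacks, a single large coordinate is enough.

Such inputs can be neutralized. A *projected quadratic classifier* replaces its input by a nearest point, in the attack norm, of a fixed closed convex set. It then applies a quadratic classifier.

The relevant parameter is now the *$K$-convexity constant* of the norm. This is the least $K$ such that, for a standard Gaussian vector $\xi$ of any dimension and every square-integrable $\mathbb R^d$-valued function $\varphi$,
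$$\mathbb E\|N\xi\|^2\le K^2\,\mathbb E\|\varphi(\xi)\|^2,\qquad\text{where } N=\mathbb E[\varphi(\xi)\xi^\top].$$
Every norm on $\mathbb R^d$ has $K\le C\log(d+1)$ (Pisier, 1989, Chapter 2). We prove the next theorem in Appendix D.

**Theorem 3.1 (Projection suffices for every norm).** *For every norm, every pair of Gaussian classes, every $r>0$ and every $\delta\in(0,1/2]$, there is a projected quadratic classifier $f$ with*
$$R_r(f)\le R^*_{Lr}+\delta,\qquad L=C\,K\,\delta^{-3}\log^{3/2}(1/\delta).$$

The convex set has the form $\{z:\|\nabla F(z)\|_*\le\gamma\}$, where $F$ is the quadratic itself. For $\ell_1$ attacks, the projection is a linear program, and it reduces the loss from order $\sqrt d$ to $O(\log d)$.

## 4 Related work

Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal robust error as a transport problem. They solve it, respectively, for a shared covariance and for univariate Gaussians, and these are the results closest to ours. Dobriban et al. (2023) study class imbalance and three classes, with a shared covariance. Emmanouilidis et al. (2026) derive robustness certificates for classifiers built from Gaussian mixtures. Our guarantees compare a classifier with all others.

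Schmidt et al. (2018) and Tsipras et al. (2019) bound every classifier through an attack that translates one Gaussian law onto another. Our lower bounds use this technique with affine maps.

The map we use is one step of the proximal scheme of Jordan, Kinderlehrer and Otto (1998). That this step preserves Gaussianity is known (Halder and Georgiou, 2017; Wibisono, 2018), and we include the short calculation. Quadratically penalized attacks appear in Sinha et al. (2018), and near-optimal quadratic tests between families of Gaussians in Juditsky and Nemirovski (2016). In our problem, the budget constrains every single input, and the attacked distribution need not be Gaussian. Lemma D.1 is a form of the argument of Figiel and Tomczak-Jaegermann (1979).

## 5 Conclusions and future directions

Quadratic discriminant analysis largely survives the presence of an adversary. For Euclidean attacks it remains asymptotically optimal, once one class has been moved toward the other, provided no single direction dominates. In general its price is the type-2 constant of the attack norm, and a projection reduces that price to at most a logarithm.

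Three questions remain. When a few directions differ in standard deviation by an amount comparable to $r$, we determine the Euclidean optimum only up to the factor in Theorem 2.2. We do not know whether the logarithm in Theorem 3.1 is necessary. Finally, the proof of that theorem uses a fixed point, and does not give an efficient way to find the classifier.

## A The attack and the classifier

### A.1 Gaussian estimates

For $M\succeq0$, put $\ell(M)=(\mathbb E\|M^{1/2}\xi\|^2)^{1/2}$, with $\xi$ standard Gaussian. Define $\ell_*$ in the same way from the dual norm. By Jensen's inequality, both are monotone in the semidefinite order. We use three facts.

**(G1) Gaussian concentration.** An $a$-Lipschitz function of $\xi$ has variance at most $a^2$. It exceeds its mean by more than $a\tau$ with probability at most $\delta$.

**(G2) Small balls** (Carbery and Wright, 2001, Theorem 8). Let $p\not\equiv0$ be a polynomial map of degree at most $k\in\{1,2\}$, with values in a normed space. For all $\alpha>0$,
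$$\Pr\big[\|p(\xi)\|\le\alpha(\mathbb E\|p(\xi)\|^2)^{1/2}\big]\le C\alpha^{1/k}.$$

**(G3) Norm tails.** If $G$ is Gaussian, not necessarily centered, and $\mathbb E GG^\top\preceq M$, then $\Pr[\|G\|>(2+\tau)\ell(M)]\le\delta$.

To see (G3), note that every functional $w$ with $\|w\|_*\le1$ has $\mathbb E\langle w,G\rangle^2\le w^\top Mw\le\ell(M)^2$. Hence $\|\mathbb EG\|\le\ell(M)$, and $\|G-\mathbb EG\|$ is an $\ell(M)$-Lipschitz function of a standard Gaussian. Its mean is at most $\ell(M)$ by monotonicity. Now apply (G1).

### A.2 The construction

**Lemma A.1.** *For each $\Lambda\succ0$ there is a nondegenerate Gaussian $Q=N(m,\Sigma)$, depending continuously on $\Lambda$, with the following properties. Put*
$$q=\log(Q/P_-),\qquad H=\nabla^2q,\qquad V(u)=\Lambda^{-1}\nabla q(u).$$
*Then $\Lambda+H\succ0$, and $U+V(U)\sim P_+$ when $U\sim Q$.*

*Proof.* Set
$$S=\Lambda\Sigma_+\Lambda,\qquad Z=\Big(S^{-1/2}(\Sigma_-^{-1}+\Lambda)S^{-1/2}+\tfrac14I\Big)^{1/2}-\tfrac12I,\qquad B=S^{1/2}ZS^{1/2}.$$
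Then $B\succ0$ and $BS^{-1}B+B=\Sigma_-^{-1}+\Lambda$. Take
$$\Sigma=B^{-1}SB^{-1},\qquad m=\mu_-+\Sigma_-(\Sigma_-+\Lambda^{-1})^{-1}(\mu_+-\mu_-).$$
We get $H=\Sigma_-^{-1}-\Sigma^{-1}=B-\Lambda$. The affine map $u\mapsto u+V(u)$ has linear part $\Lambda^{-1}B$, so the image of $Q$ has covariance $\Lambda^{-1}S\Lambda^{-1}=\Sigma_+$. Its mean is $m+\Lambda^{-1}\Sigma_-^{-1}(m-\mu_-)=\mu_+$. ∎

From now on $U\sim Q$, $V=V(U)$ and $X=U+V\sim P_+$. We also write
$$\theta=\log\frac{\pi_-}{\pi_+},\qquad b=\int\min(\pi_+Q,\pi_-P_-)=\pi_+Q(q<\theta)+\pi_-P_-(q\ge\theta),$$
$$J(\Lambda)=\mathrm{KL}(Q\|P_-)+\tfrac12\mathbb E|V|^2_\Lambda,\qquad F(z)=\min_u\big\{q(u)+|z-u|_\Lambda^2\big\}.$$
Since $2\Lambda+H\succ0$, the function $F$ is a polynomial of degree at most two. All these objects depend continuously on $\Lambda$.

Let $\psi(x)=\min_u\{q(u)+\frac12|x-u|^2_\Lambda\}$. This objective is strictly convex in $u$, and at $x=X$ its gradient vanishes at $u=U$. Therefore
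$$\psi(X)=q(U)+\tfrac12|V|_\Lambda^2.\tag{1}$$
For all $x$ and $v$ we have
$$F(x+v)\le q(x)+|v|_\Lambda^2,\qquad F(X+v)\ge q(U)+\tfrac12|V|^2_\Lambda-|v|_\Lambda^2.\tag{2}$$
The first inequality takes $u=x$ in the definition of $F$. The second follows from (1) and $|X+v-u|_\Lambda^2\ge\frac12|X-u|_\Lambda^2-|v|_\Lambda^2$.

**Lemma A.2.** *For every nondegenerate Gaussian $Q'$ and every coupling of $X'\sim P_+$ with $U'\sim Q'$,*
$$J(\Lambda)+\mathrm{KL}(Q'\|Q)\le\mathrm{KL}(Q'\|P_-)+\tfrac12\mathbb E|X'-U'|^2_\Lambda.$$

*Proof.* By (1), $J(\Lambda)=\mathbb E\psi(X')\le\mathbb Eq(U')+\frac12\mathbb E|X'-U'|_\Lambda^2$. Moreover, $\mathbb Eq(U')=\mathrm{KL}(Q'\|P_-)-\mathrm{KL}(Q'\|Q)$. ∎

Taking $U'=X'$, or $Q'=P_-$, gives for every coupling $(X_+,X_-)$ of the two classes
$$J(\Lambda)\le\min\big\{\mathrm{KL}(P_+\|P_-),\ \tfrac12\mathbb E|X_+-X_-|^2_\Lambda\big\}.\tag{3}$$
Pinsker's inequality gives
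$$\min(\pi_+,\pi_-)\le b+\sqrt{\mathrm{KL}(Q\|P_-)}.\tag{4}$$
The left side of (4) is the error of the better constant classifier, at every radius.

**Lemma A.3.** *For any attack norm,*
$$R_r^*\ge b-\Pr[\|V\|>2r].\tag{5}$$
*Suppose $\|v\|\le r$ implies $|v|_\Lambda\le a$. Then the quadratic classifier $f$ that predicts $+$ when $F\ge\theta+a^2$ satisfies*
$$R_r(f)\le b+\Pr\big[\theta\le q(U)<\theta+2a^2-\tfrac12|V|_\Lambda^2\big]\le b+\Pr\big[|V|_\Lambda<2a\big].\tag{6}$$

*Proof.* Let $E=\{u:\|V(u)\|\le2r\}$. For $u\in E$, the point $z(u)=u+V(u)/2$ is within $r$ of both $u$ and $u+V(u)$. Hence every classifier $g$ satisfies
$$R_r(g)\ge\pi_+Q\big(E\cap\{g\circ z=-\}\big)+\pi_-P_-\big(E\cap\{g\circ z=+\}\big)\ge\int_E\min(\pi_+Q,\pi_-P_-).$$
The last integral is at least $b-Q(E^c)$, which proves (5).

By (2), an attack on a negative example $x$ can fool $f$ only if $q(x)\ge\theta$. An attack on the positive example $X$ can fool it only if $q(U)+\frac12|V|_\Lambda^2<\theta+2a^2$. Comparing with the formula for $b$ proves (6). ∎

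## B Proof of Theorem 2.1

We take $\Lambda=\lambda I$ and show that $|V|$ is concentrated. Put $W=W_2(P_+,P_-)$.

**Choosing $\lambda$.** By (3), $\mathbb E|V|^2\le W^2$ for all $\lambda$, and $\mathbb E|V|^2\to0$ as $\lambda\to\infty$. As $\lambda\to0$, (3) gives $\mathrm{KL}(Q\|P_-)\to0$. The mean and covariance of $Q$ then converge to those of $P_-$, so $\mathbb E|V|^2\ge W_2(Q,P_+)^2\to W^2$.

Thus for $0<\rho<W$ there is a $\lambda$ with $\mathbb E|V|^2=\rho^2$. For this $\lambda$, Lemma A.2 shows that every $Q'$ with $W_2(Q',P_+)\le\rho$ satisfies
$$\mathrm{KL}(Q\|P_-)+\mathrm{KL}(Q'\|Q)\le\mathrm{KL}(Q'\|P_-).$$
So $Q$ is the unique minimizer $Q_\rho$, and $b=\beta(\rho)$. For $\rho\ge W$, we have $Q_\rho=P_-$ and $\beta(\rho)=\min(\pi_+,\pi_-)$.

**Lemma B.1.** *The matrix $A=I+H/\lambda\succ0$ satisfies $\|I-A^{-1}\|_{\rm op}\le\omega$.*

*Proof.* From $A\Sigma A=\Sigma_+$ and $H=\Sigma_-^{-1}-\Sigma^{-1}$ we obtain
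$$A\Sigma_+^{-1}A+\lambda(A-I)=\Sigma_-^{-1}.$$
Let $e$ be a unit eigenvector of $A$ with eigenvalue $\alpha$. Then
$$\alpha^2\,e^\top\Sigma_+^{-1}e+\lambda(\alpha-1)=e^\top\Sigma_-^{-1}e.$$
The ratio $\kappa=e^\top\Sigma_+^{-1}e/e^\top\Sigma_-^{-1}e$ lies between the extreme eigenvalues of $\Sigma_+^{-1}\Sigma_-$, so $|\sqrt\kappa-1|\le\omega$. If $\alpha\ge1$, the identity gives $\alpha^2\kappa\le1$. If $\alpha\le1$, it gives $\alpha^2\kappa\ge1$. In either case, $1/\alpha$ lies between $1$ and $\sqrt\kappa$. ∎

Since $V=(I-A^{-1})X+\text{const}$, we get $\|\mathrm{Cov}(V)\|_{\rm op}\le\eta^2$. Put $\eta_\rho=\min(\eta,\rho)$. If $\mathbb E|V|^2=\rho^2$, then $|V|$ is an $\eta_\rho$-Lipschitz function of a standard Gaussian. By (G1), $\rho-\eta_\rho\le\mathbb E|V|\le\rho$, and
$$\Pr\big[|V|>\rho+\tau\eta_\rho\big]\le\delta,\qquad\Pr\big[|V|<\rho-(1+\tau)\eta_\rho\big]\le\delta.\tag{7}$$
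The first bound needs only $\mathbb E|V|^2\le\rho^2$.

**Lemma B.2.** *For every $\rho>0$:*

1. *If $2r\ge\rho+\tau\eta_\rho$, then $R_r^*\ge\beta(\rho)-\delta$.*
2. *If $2r\le\rho-(1+\tau)\eta$, then $R_r^{\rm quad}\le\beta(\rho)+\delta$.*
3. *If $0<\varepsilon\le1/2$, $k\ge1+\tau$ and $2r\le\rho+k\eta_\rho$, then $R_r^{\rm quad}\le\beta(\rho)+\delta+Ck\sqrt\varepsilon$.*

*Proof.* Suppose first that $\rho\ge W$. A constant classifier proves claims 2 and 3. For every $\lambda$, (5) and (7) give $R_r^*\ge b-\delta$ under the hypothesis of claim 1. Letting $\lambda\to0$ and using (4) proves that claim.

Now suppose $\rho<W$, and choose $\lambda$ as above. Claims 1 and 2 follow from (7) and Lemma A.3 with $a=r\sqrt\lambda$.

For claim 3, with probability at least $1-\delta$ we have $2r-|V|\le2k\eta$. Since $2r\le2k\rho$, on this event
$$2a^2-\tfrac12|V|_\Lambda^2=\tfrac\lambda2(4r^2-|V|^2)\le2\lambda r\,(2r-|V|)_+\le4k^2\lambda\rho\eta.$$
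It remains to bound the probability that $q(U)$ falls in an interval of this length. Write $q(U)=q_0+\langle w,\xi\rangle+\frac12\xi^\top N\xi$, where $U=m+\Sigma^{1/2}\xi$ and $N$ is symmetric. Then
$$\mathrm{Var}\,q(U)=|w|^2+\tfrac12\|N\|_F^2\ge\tfrac12\mathbb E|\Sigma^{1/2}\nabla q(U)|^2\ge\tfrac12\lambda_{\min}(\Sigma)\lambda^2\rho^2.$$
We have $\Sigma=A^{-1}\Sigma_+A^{-1}$ and $\omega\le\varepsilon\le1/2$. So Lemma B.1 gives $\lambda_{\min}(\Sigma)\ge\lambda_{\min}(\Sigma_+)/4$. Applying (G2) to $q-\theta$ yields
$$\Pr\big[|q(U)-\theta|\le4k^2\lambda\rho\eta\big]\le Ck\sqrt\varepsilon.$$
The first inequality in (6) completes the proof. ∎

Part (a) of the theorem is claims 1 and 2, with $\rho=2r-s$ and $\rho=2r+s$.

For part (b), take $\delta=\sqrt\varepsilon$ and $k=(1+\tau)^2$. Then $\Delta:=\delta+Ck\sqrt\varepsilon$ is $O(\sqrt\varepsilon\log(1/\varepsilon))$. Claim 3 with $\rho=2r$ gives $R_r^{\rm quad}\le\beta(2r)+\Delta$.

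In the other direction, choose $\rho$ with $\rho+\tau\eta_\rho=2r$, and put $2r'=2r+\tau\eta_{2r}$. Since $2r\le(1+\tau)\rho$, we have $\eta_{2r}\le(1+\tau)\eta_\rho$, and hence $2r'\le\rho+k\eta_\rho$. Claims 1, 3 and 1, in that order, give
$$\beta(2r)\le R^*_{r'}+\delta\le\beta(\rho)+\Delta+\delta\le R_r^*+\Delta+2\delta.$$
Together with $R_r^*\le R_r^{\rm quad}$, this proves (b). ∎

## C Proof of Theorem 2.2

### C.1 The upper bound

We choose the Euclidean metric $\Lambda$ that is best for the classifier, and show that its attack is also short in the given norm. Put
$$\rho=r/\delta,\qquad h(\Lambda)=\max_{\|v\|\le1}v^\top\Lambda v,\qquad M_\Lambda=\mathbb EVV^\top.$$
For a small $\zeta>0$, let $\Lambda$ maximize
$$J(\Lambda)-\tfrac12\rho^2h(\Lambda)\qquad\text{over }\Lambda\succeq\zeta I.\tag{8}$$
A maximizer exists, because $J$ is continuous and bounded by (3), while $h(\Lambda)\to\infty$ with $\|\Lambda\|_{\rm op}$. Write $M=M_\Lambda$.

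Let $\Lambda'$ be feasible. Apply Lemma A.2 at $\Lambda$ to the coupling built for $\Lambda'$, and then use maximality:
$$\mathrm{tr}\big((\Lambda'-\Lambda)M_{\Lambda'}\big)\le2\big(J(\Lambda')-J(\Lambda)\big)\le\rho^2\big(h(\Lambda')-h(\Lambda)\big).$$
Take first $\Lambda'=\Lambda+tE$ with $E\succeq0$, and then $\Lambda'=(1-t)\Lambda+t\zeta I$. Use the sublinearity of $h$, divide by $t$, and let $t\downarrow0$. This gives
$$\mathrm{tr}(EM)\le\rho^2h(E)\quad\text{for all }E\succeq0,\qquad\mathrm{tr}(\Lambda M)\ge\rho^2\big(h(\Lambda)-h(\zeta I)\big).\tag{9}$$

**The attack.** The set
$$\rho^2\,\mathrm{conv}\{vv^\top:\|v\|\le1\}-\{E:E\succeq0\}$$
is closed and convex. It contains $M$, since a separating matrix would be positive semidefinite and would violate (9). Thus $M\preceq\rho^2\sum_ip_iv_iv_i^\top$ for a probability vector $(p_i)$ and vectors with $\|v_i\|\le1$. The definition of $T$ gives $\ell(M)\le T\rho$. By (G3) and (5),
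$$R^*_{(2+\tau)T\rho/2}\ge b-\delta.\tag{10}$$

**The classifier.** If $h(\Lambda)<2h(\zeta I)$, then (3) gives $\mathrm{KL}(Q\|P_-)\le\zeta h(I)\,\mathbb E\|X_+-X_-\|^2$. This is at most $\delta^2$ for small $\zeta$. By (4), a constant classifier then has error at most $b+\delta$.

Otherwise, (9) gives $\mathbb E|V|_\Lambda^2\ge\rho^2h(\Lambda)/2$. Apply (6) with $a^2=r^2h(\Lambda)$, and apply (G2) to the quadratic $|V|_\Lambda^2$. We obtain
$$R_r^{\rm quad}\le b+\Pr\big[|V|_\Lambda^2<4r^2h(\Lambda)\big]\le b+Cr/\rho=b+C\delta.$$
Combining with (10) and rescaling $\delta$ proves (a). ∎

**The case of $\ell_p$ with $p\ge2$.** By Lemma A.2, $J$ is a minimum of affine functions of $\Lambda$, so the objective in (8) is concave. For these norms we may restrict it to diagonal $\Lambda$, where $h(\Lambda)=\|\mathrm{diag}\,\Lambda\|_{p/(p-2)}$. The first part of (9), for diagonal $E$, says that $\|\mathrm{diag}\,M\|_{p/2}\le\rho^2$. For $G\sim N(0,M)$ this implies both
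$$(\mathbb E\|G\|_p^p)^{1/p}\le\sqrt p\,\rho\qquad\text{and}\qquad\|G\|_p\le\rho\max_{i:M_{ii}>0}|G_i|/\sqrt{M_{ii}}.$$
Hence $\ell(M)\le C\rho\sqrt{\min(p,\log2d)}$, and the rest of the proof is unchanged.

### C.2 The lower bound

Choose nonzero vectors $x_i$ with $\sum_i\|x_i\|^2=1$ and $\mathbb E\|\sum_ig_ix_i\|^2\ge T^2/4$. By including tiny additional vectors, we can arrange that they span $\mathbb R^d$. Let $P_-$ be the law of $\sum_ig_ix_i$. Let $P_+=N(0,\zeta I)$ with $\zeta$ small, and take equal priors and $r=2$.

Put $r'=cTr$, and predict $+$ when $\|z\|\le2r'$. At radius $r'$, this rule has error at most
$$\tfrac12P_+(\|x\|>r')+\tfrac12P_-(\|x\|\le3r').$$
By (G2) with degree one, this is at most $1/2000$ if $c$ is a small absolute constant and $\zeta$ is small enough.

Now consider a classifier that predicts $+$ where a quadratic $\Phi$ is nonnegative. If $\Phi$ is negative somewhere in the unit ball, every positive example in that ball can be attacked. The error is then at least $1/4$.

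Otherwise, $\Phi\ge0$ on the unit ball. The random vector equal to each of $\pm x_i/\|x_i\|$ with probability $\|x_i\|^2/2$ lies in that ball and has the same first two moments as $P_-$. Hence $\mathbb E_{P_-}\Phi\ge0$.

Let $Y=\Phi-\mathbb E_{P_-}\Phi$, under $P_-$. Gaussian hypercontractivity gives $\|Y\|_{L^4}\le3\|Y\|_{L^2}$. By Hölder's inequality, $\|Y\|_{L^1}\ge\|Y\|_{L^2}/9$. Also,
$$\tfrac12\|Y\|_{L^1}=\mathbb EY_+\le\|Y\|_{L^2}\Pr[Y\ge0]^{1/2}.$$
Thus $P_-(\Phi\ge0)\ge1/324$, which also holds if $Y\equiv0$. So $R_2^{\rm quad}\ge1/648>1/2000+10^{-3}$. ∎

## D Proof of Theorem 3.1

After a projection, the classifier needs a small gradient only at typical points. We therefore fit the metric to the distribution of the gradient. That distribution depends on the metric in turn, which leads to a fixed point.

**Lemma D.1.** *For every $D\succ0$ there is $\Gamma\succeq0$ with $\ell(\Gamma D\Gamma)\le1$ and $\mathrm{tr}(\Gamma D)\ge\ell_*(D)/K$.*

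*Proof.* Put $S=D^{1/2}$. Choose a measurable $\varphi$ with $\|\varphi(\xi)\|=\|S\xi\|_*$ and $\langle\varphi(\xi),S\xi\rangle=\|S\xi\|_*^2$. The matrix
$$N=\mathbb E[\varphi(\xi)\xi^\top]\big/\big(K\ell_*(D)\big)$$
satisfies $\ell(NN^\top)\le1$ and $\mathrm{tr}(SN)=\ell_*(D)/K$. By polar decomposition, there is an orthogonal $O$ such that $E=SNO\succeq0$ and $\mathrm{tr}\,E\ge\mathrm{tr}(SN)$. Take $\Gamma=S^{-1}ES^{-1}$. Then $\Gamma S=NO$, so $\Gamma D\Gamma=NN^\top$, and $\mathrm{tr}(\Gamma D)=\mathrm{tr}\,E$. ∎

For the construction of Appendix A, define
$$D_0=\mathbb E\,\nabla q(U)\nabla q(U)^\top,\qquad D=\tfrac12\mathbb E\big[\nabla F(X)\nabla F(X)^\top+\nabla F(U)\nabla F(U)^\top\big].$$

**Lemma D.2.** *We have $D_0\preceq D$ and $\mathrm{tr}(\Lambda^{-1}D)\le2\,\mathbb E|V|_\Lambda^2$.*

*Proof.* At $z=U+V/2$, the minimum defining $F$ is attained at $U$. So $\nabla F(z)=2\Lambda(z-U)=\nabla q(U)$. Writing $H_F=\nabla^2F$, the gradients of $F$ at $X$ and $U$ are therefore $\nabla q(U)\pm H_FV/2$. It follows that
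$$D=D_0+\tfrac14\mathbb E(H_FV)(H_FV)^\top.$$
In coordinates where $\Lambda=I$, we have $H_F=H(I+H/2)^{-1}$ and $H\succ-I$. The eigenvalues of $H_F$ then lie in $(-2,2)$. Hence each of the two terms contributes at most $\mathbb E|V|_\Lambda^2$ to $\mathrm{tr}(\Lambda^{-1}D)$. ∎

We prove the theorem with excess error $C\delta$, and then rescale $\delta$. We may assume $\min(\pi_+,\pi_-)>3\delta$, since otherwise a constant classifier suffices. Put
$$\rho=rK\tau^2/\delta^3.$$
Fix a small $\zeta>0$. The positive numbers $c_1,c_2,c_3$ below may depend on the classes, the norm, $r$ and $\delta$, but not on $\zeta$ or $\Gamma$.

**The fixed point.** For $\Gamma\succeq0$, run the construction with $\Lambda=(\Gamma+\zeta I)^{-1}$. Put $\tilde D=D+\zeta I$ and
$$\mathcal S(\Gamma)=\big\{\Gamma'\succeq0:\ \ell(\Gamma'\tilde D\Gamma')\le\rho,\ \ \mathrm{tr}(\Gamma'\tilde D)\ge\rho\,\ell_*(\tilde D)/K\big\}.$$
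This set is nonempty by Lemma D.1. It is convex, because $\ell(\Gamma'\tilde D\Gamma')=(\mathbb E\|\Gamma'\tilde D^{1/2}\xi\|^2)^{1/2}$ is a norm in $\Gamma'$. The graph of $\mathcal S$ is closed, by continuity. Since $\tilde D\succeq\zeta I$, every member satisfies $\mathrm{tr}\,\Gamma'\le c_1/\sqrt\zeta$.

Choose $n\ge c_1/\sqrt\zeta$ so large that $b\ge2\delta$ at $\Gamma=nI$. This is possible by (3) and (4). Let $t(\Gamma)\in[0,1]$ be a continuous function of $b$, equal to $0$ when $b\le\delta$ and to $1$ when $b\ge2\delta$. Kakutani's theorem applies to
$$\Gamma\mapsto t(\Gamma)\,\mathcal S(\Gamma)+(1-t(\Gamma))\,nI$$
on the compact convex set $\{0\preceq\Gamma\preceq nI\}$. It gives $\Gamma=t\Gamma'+(1-t)nI$, with $t=t(\Gamma)$ and $\Gamma'\in\mathcal S(\Gamma)$.

If $t$ were $0$, then $\Gamma=nI$, which forces $t=1$. So $t>0$, and at the fixed point
$$b>\delta,\qquad\Gamma\succeq\Gamma',\qquad\text{and either }\Gamma=\Gamma'\text{ or }b<2\delta.$$

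**The attack.** Suppose $\Gamma=\Gamma'$, so that $V=(\Gamma'+\zeta I)\nabla q(U)$. By (3),
$$\zeta\,\mathrm{tr}\,D_0\le\mathbb E|V|^2_\Lambda\le2\,\mathrm{KL}(P_+\|P_-).$$
Using $D_0\preceq\tilde D$, we get for small $\zeta$
$$\ell(\mathbb EVV^\top)\le\ell(\Gamma'D_0\Gamma')+\ell(\zeta^2D_0)\le\rho+c_2\sqrt\zeta\le2\rho.$$
By (G3) and (5),
$$b\le R^*_{(2+\tau)\rho}+2\delta.\tag{11}$$
This inequality is trivial in the other case, $b<2\delta$. It remains to find a classifier with robust error at most $b+C\delta$.

**The margin.** If $\mathrm{KL}(Q\|P_-)\le\delta^2$, a constant classifier suffices, by (4). Otherwise we use the Gaussian log-Sobolev inequality,
$$\mathrm{KL}(Q\|P_-)\le\tfrac12\lambda_{\max}(\Sigma_-)\,\mathrm{tr}\,D_0,$$
which gives $\ell_*(D)\ge c_3$. By Lemma D.2 and $\Lambda^{-1}\succeq\Gamma'$,
$$2\,\mathbb E|V|^2_\Lambda\ge\mathrm{tr}(\Gamma'D)\ge\rho\,\ell_*(D)/K-c_1\sqrt\zeta.$$
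Thus, for small $\zeta$,
$$\mathbb E|V|_\Lambda^2\ge\frac{\rho\,\ell_*(D)}{4K}.\tag{12}$$

**The convex set.** Under $P_+$ and under $Q$, the second-moment matrix of $\nabla F$ is at most $2D$. We next transfer this bound to $P_-$.

Let $g$ be a real affine function with $\mathbb E_Qg^2=1$. Then $Q(|g|>C\tau)\le\delta/2$. Since $\int\min(Q,P_-)\ge b>\delta$, it follows that $P_-(|g|\le C\tau)\ge\delta/2$. By (G2), $\mathbb E_{P_-}g^2\le(C\tau/\delta)^2$. Applying this to linear functionals of $\nabla F$ gives
$$\mathbb E_{P_-}\nabla F\,\nabla F^\top\preceq(C\tau/\delta)^2D.$$
By (G3), the closed convex set
$$\mathcal A=\{z:\|\nabla F(z)\|_*\le\gamma\},\qquad\gamma=C\tau^2\ell_*(D)/\delta,$$
has probability at least $1-\delta$ under each class. By convexity, $F$ is $\gamma$-Lipschitz on $\mathcal A$ in the attack norm.

**The classifier.** Let $\Pi$ be a Borel choice of nearest point in $\mathcal A$. Let $f$ predict $+$ at $z$ when
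$$F(\Pi z)\ge\theta+2r\gamma.$$
If $x\in\mathcal A$ and $\|z-x\|\le r$, then $\|\Pi z-x\|\le2r$, so $|F(\Pi z)-F(x)|\le2r\gamma$.

Now use (2) with $v=0$. A negative example $x\in\mathcal A$ can be attacked only if $q(x)\ge\theta$. A positive example $X\in\mathcal A$ can be attacked only if $q(U)+\frac12|V|^2_\Lambda<\theta+4r\gamma$. Therefore, by (G2) and (12),
$$R_r(f)\le b+\delta+\Pr\big[|V|_\Lambda^2<8r\gamma\big]\le b+\delta+C\sqrt{\frac{rK\tau^2}{\delta\rho}}\le b+C\delta.$$
Combining this with (11) and rescaling $\delta$ proves the theorem. ∎
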